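\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\T{\intercal}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{A Latent Variational Characterization of\\ Nested Convex Body Chasing in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the competitive ratio of nested convex body chasing in every $d$-dimensional normed space, up to a factor $O(\log^2 d)$. To this accuracy, the ratio is the least Gaussian width of the unit ball over all Euclidean structures that dominate the norm. We treat the offline solution as a latent variable, show that a Kalman filter solves the resulting forward-backward optimality system, and obtain a nearly least favorable prior from the first-order condition for the width. It follows that the upper bound of Bubeck, Klartag, Lee, Li and Sellke, conjectured to be nearly tight in every norm, can be too large by a factor $d^{1/4-o(1)}$. The same width governs unrestricted convex body chasing over polynomial horizons.
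\end{abstract}

\section{Introduction}

Many sequential optimization problems charge for changing a decision. When constraints arrive one at a time, the cheapest way to satisfy the present one can make later ones expensive. Convex body chasing measures the cost of not knowing these later constraints.

Consider a normed space $X=(\R^d,\|\cdot\|)$ and a player who starts at $x_0=0$. At time $t$ the player receives a nonempty closed convex set $K_t$ and must move to a point $x_t\in K_t$. An algorithm is $\rho$-competitive if on every request sequence
\begin{equation}\label{eq:ratio}
\sum_{t=1}^T\|x_t-x_{t-1}\|\le\rho\cdot\OPT,
\qquad
\OPT=\min_{y_0=0,\ y_t\in K_t}\ \sum_{t=1}^T\|y_t-y_{t-1}\|.
\end{equation}
For a randomized algorithm the left side is replaced by its expectation. The problem is \emph{nested} when constraints only accumulate, so that $K_1\supseteq K_2\supseteq\cdots$ and $\OPT=\min_{y\in K_T}\|y\|$. We write $R(X)$ for the optimal ratio over nested sequences of any length, and $R_T(X)$ for the optimal ratio over arbitrary sequences of length at most $T$.

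The ratio $R(X)$ depends on the geometry of $X$. It is of order $\sqrt d$ in Euclidean space and of order $d$ in $\ell_\infty^d$. This paper identifies the feature of the norm that is responsible.

Our lower bound shares its Bayesian viewpoint with the approach of \citet{casgrain} to stochastic optimization. That work places a prior on a latent objective and restricts the optimizer to the filtration of its observations. Optimality is then expressed by a forward-backward system, whose solution under a linear Gaussian prior is driven by a Kalman filter. We describe chasing in similar terms, and then optimize over the prior.

\subsection{Related Work}

\citet{fl} introduced convex body chasing and proved a Euclidean lower bound of $\sqrt d$ using nested affine subspaces. The nested problem was first shown to have a finite ratio by \citet{bansal}, and \citet{abcgl} improved the ratio to $O(d\log d)$. For unrestricted requests, \citet{aggt} and \citet{sellke} obtained $O(\min\{d,\sqrt{d\log T}\})$ in Euclidean space, and \citet{sellke} obtained $d$ in every norm. \citet{christianson} proved a matching $\Omega(d)$ bound in every norm. The norm therefore affects the order of the ratio only when the requests are restricted, for instance in number or by nesting.

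The closest work is that of \citet{bklls}. They prove
\begin{equation}\label{eq:bklls}
R(X)=O\big(\sqrt{dD\log d}\big)
\end{equation}
whenever a $1$-strongly convex function on $X$ takes values in $[0,D]$ on the unit ball. They show that the best choice of $D$ makes this tight up to logarithms in every $\ell_p^d$, and in their Section~5 they ``conjecture the result to be nearly tight in a general normed space.'' We read this as the statement that $R(X)$ equals $\sqrt{dD}$ up to logarithmic factors, for the least possible $D$. A recent preprint \citep{nestedopt} determines the optimal order in $\ell_p^d$. For arbitrary norms, the best lower bound we know of in the literature is the $\Omega(d^{1/6})$ of \citet{papazov}.

Several of our tools come from earlier work. The Steiner point, its analysis by concentration, and the padding of requests by a small ball are from \citet{bklls}. The use of the conjugate work function is from \citet{sellke}. Our variational problem is a case of the factorization constant that \citet{dntt} introduced for vector balancing, and we follow them in applying $K$-convexity to its optimality conditions.

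\subsection{Contribution}

We define a parameter $\omega(X)$ by minimizing a Gaussian width, and prove that every $d$-dimensional normed space satisfies
\[
\frac{c\,\omega(X)}{\log^{3/2}(2d)}\ \le\ R(X)\ \le\ C\,\omega(X)\sqrt{\log(2d)}.
\]
Here and below, $c,C>0$ denote absolute constants. To our knowledge, nearly matching bounds for all norms were not previously available. They disprove the conjecture above: there are spaces with $R(X)=O(\sqrt{d\log d})$ in which $\sqrt{dD}\ge d^{3/4}/2$.

We also prove $R_T(X)\le C\omega(X)\sqrt{\log (2T)}$, which determines the unrestricted ratio up to logarithms for $d\le T\le\mathrm{poly}(d)$. Further consequences are the universal bound $R(X)\ge\sqrt d/2$ and an equivalence, up to logarithms, with vector balancing in the dual norm. In $\ell_p^d$ our bounds do not improve on the sharp results cited above.

\subsection{Paper Structure}

Section~\ref{sec:model} introduces a latent model for the requests and solves it under Gaussian priors. Section~\ref{sec:variational} defines $\omega(X)$ and derives its first-order condition. Section~\ref{sec:ratios} states the main bounds, and Section~\ref{sec:consequences} applies them. Proofs are collected in the appendices.

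\section{A Statistical Model for Nested Chasing}\label{sec:model}

We write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm. The unit balls of $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$ are $B$, $B_*$ and $B_2$. The vector $g$ is standard Gaussian in $\R^d$, and $h_K(\theta)=\sup_{y\in K}\langle\theta,y\rangle$ is the support function of $K$.

Suppose that $K_1\supseteq\dots\supseteq K_n$ are random and contain a latent point $Y$. Then $\OPT\le\|Y\|$. Let $\F_t$ be generated by the first $t$ requests and the player's independent random seed. A path is \emph{admissible} if it is adapted, satisfies $x_0=0$ and $x_t\in K_t$, and has finite expected cost
\[
\J(x)=\E\sum_{t=1}^n\|x_t-x_{t-1}\|.
\]
Algorithms are taken to be measurable. Averaging \eqref{eq:ratio} over the prior then gives $R(X)\ge\inf_x\J(x)/\E\|Y\|$. To compute the infimum we use a discrete, nonsmooth counterpart of the stochastic Euler--Lagrange equation of \citet[Theorem~4.1]{casgrain}.

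\begin{proposition}[Forward-Backward Optimality System]\label{prop:fb}
Let $x^*$ be admissible, and let $p_t\in B_*$ be adapted with $p_{n+1}=0$. Suppose that almost surely, for every $t\le n$,
\begin{equation}\label{eq:fb}
\langle p_t,x^*_t-x^*_{t-1}\rangle=\|x^*_t-x^*_{t-1}\|,
\qquad
\big\langle p_t-\E[p_{t+1}\mid\F_t],\,y-x_t^*\big\rangle\ge0\quad\forall y\in K_t.
\end{equation}
Then $x^*$ minimizes $\J$ among admissible paths.
\end{proposition}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

We now specify a linear Gaussian model in which \eqref{eq:fb} can be solved for any norm. Let $Y\sim N(0,\Sigma_0)$, where $\Sigma_0$ has rank $n\ge1$. For $t=1,\dots,n$, define the deterministic quantities
\begin{equation}\label{eq:riccati}
u_t\in\arg\max_{p\in B_*}p^\T\Sigma_{t-1}p,\qquad
\sigma_t^2=u_t^\T\Sigma_{t-1}u_t,\qquad
\Sigma_t=\Sigma_{t-1}-\sigma_t^{-2}\Sigma_{t-1}u_tu_t^\T\Sigma_{t-1}.
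\end{equation}
Each step lowers the rank by one, so $\sigma_t>0$. The requests reveal one linear measurement at a time:
\begin{equation}\label{eq:requests}
K_t=\{x:\ \langle u_s,x\rangle=\langle u_s,Y\rangle\text{ for all }s\le t\}.
\end{equation}

\begin{proposition}[Optimality of the Kalman Filter]\label{prop:kalman}
For the requests \eqref{eq:requests}, the filter $\hat Y_t=\E[Y\mid\F_t]$ minimizes $\J$, and $\J(\hat Y)=\sqrt{2/\pi}\,\sum_{t=1}^n\sigma_t$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

The best lower bound available from these priors is therefore
\begin{equation}\label{eq:G}
G(X)=\sup_{\Sigma_0\ne0}\ \frac{\sqrt{2/\pi}\,\sum_t\sigma_t}{\E\|Y\|},
\qquad\text{and}\qquad G(X)\le\min\{R(X),R_d(X)\}.
\end{equation}

\section{The Variational Problem of a Norm}\label{sec:variational}

A good prior in \eqref{eq:G} has large innovations $\sigma_t$ and a small typical norm. We find one by solving a problem on the dual space. Define
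\begin{equation}\label{eq:omega}
\omega(X)=\min\Big\{\E\|Q^{1/2}g\|_*\ :\ Q\succ0,\ \ \|x\|^2\le x^\T Qx\ \text{ for all }x\Big\}.
\end{equation}
The objective is the Gaussian width of $B$ in the Euclidean structure given by $Q$. The feasible set is closed and the objective is continuous and coercive, so the minimum is attained.

After a linear change of coordinates the minimizer is $Q=I$. We call such coordinates \emph{normalized}. In them,
\begin{equation}\label{eq:normalized}
\|x\|\le|x|,\qquad |p|\le\|p\|_*,\qquad \omega(X)=\E\|g\|_*\ge\E|g|\ge\sqrt{2d/\pi}.
\end{equation}
Let $y(\theta)\in B$ be the gradient of $\|\cdot\|_*$ at $\theta$, which exists almost everywhere, and set $M=\E[y(g)g^\T]$.

\begin{lemma}[First-Order Condition]\label{lem:foc}
In normalized coordinates, $M$ is symmetric and positive semidefinite with $\tr M=\omega(X)$. For every $H\succeq0$,
\begin{equation}\label{eq:foc}
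\max_{p\in B_*}p^\T Hp\ \ge\ \frac{\tr(HM)}{\omega(X)}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Our prior is the law of $Mg$. Applied to the posterior covariances, \eqref{eq:foc} bounds all of its innovations from below. To bound its norm, let $P(X)$ be the Gaussian $K$-convexity constant, that is, the least constant such that
\[
\E\Big\|\sum_{i=1}^d g_i\,\E[g_if(g)]\Big\|^2\le P(X)^2\,\E\|f(g)\|^2
\]
for all square-integrable $f:\R^d\to X$. Pisier's theorem states that $P(X)\le C\log(2d)$ \citep[Chapter~2]{pisier}. Taking $f=y$ gives
\begin{equation}\label{eq:pisier}
\E\|Mg\|\le P(X)\le C\log(2d).
\end{equation}

\section{Competitive Ratios in an Arbitrary Norm}\label{sec:ratios}

\begin{theorem}[Nested Chasing]\label{thm:main}
Every $d$-dimensional normed space satisfies
\[
\frac{\omega(X)}{4P(X)\sqrt{1+\log d}}\ \le\ G(X)\ \le\ R(X)\ \le\ C\,\omega(X)\sqrt{\log(2d)}.
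\]
The upper bound is achieved by a deterministic algorithm, for any number of requests. The lower bound holds for randomized algorithms and uses at most $d$ requests.
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:upper}.\end{proof}

In particular, $R(X)\le C\log^2(2d)\,G(X)$. Linear measurements of a Gaussian vector are thus nearly the hardest nested requests in every norm. The upper bound comes from the following Euclidean statement.

\begin{proposition}[Width Bound]\label{prop:width}
Let $K\subset\R^d$ be compact and convex with $0\in K$, and let $w=\E h_K(g)$. There is a deterministic online algorithm that starts at $0$ and serves every nested sequence of requests contained in $K$ with
\[
\sum_t|x_t-x_{t-1}|\le C\,w\sqrt{\log(2d)}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The Steiner point $\E\nabla h_{K_t}(g)$ is the mean maximizer over $K_t$ of a latent linear objective with a Gaussian prior. If it is recomputed $N$ times, it moves $O(w\sqrt{\log (2N)})$. The difficulty is to make $N$ polynomial in $d$, since thin requests can force arbitrarily many updates. Our algorithm increases the prior variance in the thin directions of the current request. This barely changes the point or the width, but it bounds the point's motion \emph{relative to the shape of the request}. A small shift toward the interior then keeps the point nearly feasible for long stretches.

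\begin{remark}
The logarithm in Proposition~\ref{prop:width} is necessary, by the classical harmonic-sum argument from paging. Take $K=\conv\{0,e_1,\dots,e_d\}$, for which $w\le\sqrt{2\log(2d)}$. Request $\conv\{e_i:i\in S\}$, starting from $S=\{1,\dots,d\}$ and each time deleting the index of the player's largest expected coordinate. The cost is at least $\sum_{j=2}^d1/j$.
\end{remark}

\subsection{Unrestricted Requests over a Finite Horizon}

The same Gaussian measure can be used in the functional Steiner point of \citet{sellke}, after a cutoff in the dual norm.

\begin{theorem}[Finite Horizon]\label{thm:horizon}
In every normed space $X$, one deterministic algorithm achieves, for all $T$ at once,
\[
R_T(X)\le 8\,\omega(X)\sqrt{2\log(2T)}+4.
\]
For $T\ge d$ we also have $R_T(X)\ge c\,\omega(X)/\log^{3/2}(2d)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:horizon}.\end{proof}

For $d\le T\le\mathrm{poly}(d)$, unrestricted chasing and nested chasing thus have the same ratio up to a factor $O(\log^2d)$, in every norm.

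\section{Evaluating the Ratio}\label{sec:consequences}

\subsection{The Strong Convexity Conjecture}

Let $D(X)$ be the infimum of all $D$ for which some $\phi:B\to[0,D]$ is $1$-strongly convex with respect to $\|\cdot\|$. Requiring $\phi$ to be strongly convex on all of $X$ can only increase this number. Part (i) below therefore applies under either convention.

\begin{proposition}\label{prop:conjecture}
\leavevmode
\begin{enumerate}
\item[(i)] Let $k=\lfloor\sqrt d\rfloor$, and give $X=\R^k\times\R^{d-k}$ the norm $\|(a,b)\|=(\|a\|_\infty^2+|b|^2)^{1/2}$. Then
\[
R(X)\le C\sqrt{d\log(2d)}\qquad\text{and}\qquad\sqrt{dD(X)}\ge\tfrac12d^{3/4}.
\]
\item[(ii)] Every $d$-dimensional $X$ satisfies $\sqrt{dD(X)}\le Cd^{1/4}\log^{3/2}(2d)\,R(X)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:consequences}.\end{proof}

Part (i) disproves the conjecture that \eqref{eq:bklls} is nearly tight, and part (ii) shows that no counterexample has a larger exponent. In the example, $\sqrt{dD}$ multiplies the flatness of a small subspace by the dimension of the whole space. The widths of the two summands only add.

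\subsection{John Position and Symmetric Norms}

\begin{proposition}\label{prop:john}
Every $d$-dimensional $X$ satisfies $R(X)\ge\sqrt d/2$. If the norm is invariant under permutations and sign changes of the coordinates, and $w=\max_{|x|=1}\|x\|\cdot\E\|g\|_*$, then
\[
\frac{w}{2P(X)}\le R(X)\le C\,w\sqrt{\log(2d)}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:consequences}.\end{proof}

The conjecture also fails for symmetric norms. The norm $\max\{\|x\|_\infty,\|x\|_1/\sqrt d\}$ has $w\le\sqrt d\,\E\|g\|_\infty$, and hence $R(X)\le C\sqrt d\log(2d)$. Its first $\lfloor\sqrt d\rfloor$ coordinates span an isometric copy of $\ell_\infty^{\lfloor\sqrt d\rfloor}$. The proof of Proposition~\ref{prop:conjecture}(i) then gives $\sqrt{dD(X)}\ge d^{3/4}/2$.

\subsection{Vector Balancing}

The vector balancing constant of the dual norm is
\[
\mathrm{vb}(X^*)=\sup_{m}\ \sup_{p_1,\dots,p_m\in B_*}\ \min_{\varepsilon\in\{\pm1\}^m}\Big\|\sum_i\varepsilon_ip_i\Big\|_*.
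\]
The factorization theorem of \citet{dntt}, applied to the identity of $X^*$, states that $c\,\mathrm{vb}(X^*)\le\omega(X)\le C\log^{5/2}(2d)\,\mathrm{vb}(X^*)$. They use the second Gaussian moment in \eqref{eq:omega}, which changes only constants. Together with Theorem~\ref{thm:main}, this gives
\[
c\log^{-3/2}(2d)\ \le\ \frac{R(X)}{\mathrm{vb}(X^*)}\ \le\ C\log^{3}(2d).
\]
Discrepancy bounds in a norm therefore transfer, up to logarithms, to chasing bounds in its dual, and conversely.

\section{Discussion and Future Research Directions}

One variational problem supplies both sides of Theorem~\ref{thm:main}. Its minimizer is the covariance that the algorithm uses, and its first-order condition gives the prior that the adversary uses.

We have not determined $R(X)$ up to a constant factor. The remaining gap is $O(P(X)\log d)$, and a non-Gaussian prior in Proposition~\ref{prop:fb} might reduce it. We have also not studied running time. Finally, for general $X$, it remains open how $R_T(X)$ grows from roughly $\omega(X)$ at polynomial horizons to order $d$ as $T\to\infty$.

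\appendix

\section{Proofs of Propositions~\ref{prop:fb} and~\ref{prop:kalman}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:fb}]
Let $x$ be admissible and put $e_t=x_t-x_t^*$. This process is adapted and integrable, with $e_0=0$. Use $\|p_t\|_*\le1$ and the first condition in \eqref{eq:fb}, then sum by parts and condition on $\F_t$:
\[
\J(x)-\J(x^*)\ge\E\sum_{t=1}^n\langle p_t,e_t-e_{t-1}\rangle
=\E\sum_{t=1}^n\big\langle p_t-\E[p_{t+1}\mid\F_t],\,e_t\big\rangle.
\]
Every term is nonnegative by the second condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kalman}]
Gaussian conditioning shows that $\Sigma_t$ is the covariance of $Y$ given $\F_t$, and that
\[
\hat Y_t-\hat Y_{t-1}=\sigma_t^{-2}\nu_t\,\Sigma_{t-1}u_t,\qquad \nu_t=\langle u_t,Y-\hat Y_{t-1}\rangle.
\]
The innovation $\nu_t$ is $N(0,\sigma_t^2)$ and independent of $\F_{t-1}$. We have $\hat Y_t\in K_t$, because $\langle u_s,Y\rangle$ is $\F_t$-measurable for $s\le t$.

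For $p\in B_*$, Cauchy--Schwarz and the choice of $u_t$ give
\[
p^\T\Sigma_{t-1}u_t\le(p^\T\Sigma_{t-1}p)^{1/2}\sigma_t\le\sigma_t^2,
\]
with equality at $p=u_t$. Hence $\|\Sigma_{t-1}u_t\|=\sigma_t^2$ and $\|\hat Y_t-\hat Y_{t-1}\|=|\nu_t|$.

Set $p_t=\sign(\nu_t)u_t$. Then $\langle p_t,\hat Y_t-\hat Y_{t-1}\rangle=|\nu_t|$, which is the first condition in \eqref{eq:fb}. The second holds with equality, since $\E[p_{t+1}\mid\F_t]=0$ and $\langle u_t,\cdot\rangle$ is constant on $K_t$. Thus $\hat Y$ is optimal, and its cost is $\sum_t\E|\nu_t|=\sqrt{2/\pi}\sum_t\sigma_t$.
\end{proof}

\section{Proofs Relating to the Lower Bound of Theorem~\ref{thm:main}}\label{app:lower}

We work in normalized coordinates and write $\omega=\omega(X)$.

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
The function $\Phi(\theta)=\E\|\theta+g\|_*$ is smooth and convex, with gradient $\E\,y(\theta+g)$. Differentiating the Gaussian density gives
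\begin{equation}\label{eq:hessian}
\nabla^2\Phi(\theta)=\E[y(\theta+g)g^\T].
\end{equation}
Thus $M=\nabla^2\Phi(0)$ is symmetric and positive semidefinite. Its trace is $\E\langle y(g),g\rangle=\E\|g\|_*=\omega$.

Let $\beta=\max_{p\in B_*}p^\T Hp$, and for $s\ge0$ put $Q_s=(1+s\beta)(I+sH)^{-1}$. Since $B_*\subseteq B_2$, every $p\in B_*$ satisfies $p^\T Q_s^{-1}p\le1$. By Cauchy--Schwarz, $\langle p,x\rangle^2\le x^\T Q_sx$, so $Q_s$ is feasible in \eqref{eq:omega}.

We have $Q_s^{1/2}=I+\frac s2(\beta I-H)+O(s^2)$. Minimality of $Q_0=I$ and dominated convergence give
\[
0\le\frac{d}{ds}\Big|_{s=0^+}\E\|Q_s^{1/2}g\|_*
=\tfrac12\E\langle y(g),(\beta I-H)g\rangle
=\tfrac12\big(\beta\omega-\tr(HM)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $Y=Mg$, so that $\Sigma_0=M^2$. Let $m_1\ge\dots\ge m_n>0$ be the nonzero eigenvalues of $M$, which sum to $\omega$.

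Observing $\langle u_s,Y\rangle$ is the same as observing $\langle Mu_s,g\rangle$. Therefore $\Sigma_{t-1}=M(I-\Pi)M$, where $\Pi$ is the orthogonal projection onto the span of $Mu_1,\dots,Mu_{t-1}$. Since $\Pi$ has rank at most $t-1$, we have $\tr(M^3\Pi)\le\sum_{i<t}m_i^3$. Lemma~\ref{lem:foc} with $H=\Sigma_{t-1}$ yields
\[
\sigma_t^2\ \ge\ \frac{\tr\big(M^3(I-\Pi)\big)}{\omega}\ \ge\ \frac1\omega\sum_{i\ge t}m_i^3.
\]
For $j\le n$, take $t=\lceil j/2\rceil$ and keep only the terms $t\le i\le j$. This gives $\sigma_{\lceil j/2\rceil}^2\ge jm_j^3/(2\omega)$. Each $t$ arises from at most two values of $j$, so
\[
\sum_t\sigma_t\ \ge\ \frac{1}{2\sqrt{2\omega}}\sum_j j^{1/2}m_j^{3/2}.
\]
By H\"older's inequality,
\[
\omega=\sum_j(j^{1/3}m_j)\,j^{-1/3}\le\Big(\sum_jj^{1/2}m_j^{3/2}\Big)^{2/3}(1+\log d)^{1/3}.
\]
The last two displays give $\sum_t\sigma_t\ge\omega/\sqrt{8(1+\log d)}$. Since $\E\|Y\|\le P(X)$ by \eqref{eq:pisier},
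\[
G(X)\ge\frac{\omega}{2\sqrt\pi\,P(X)\sqrt{1+\log d}}.
\]
The claim follows from $2\sqrt\pi<4$ and \eqref{eq:G}.
\end{proof}

\section{Proofs Relating to the Upper Bound of Theorem~\ref{thm:main}}\label{app:upper}

For a nonempty compact convex set $L$, the gradient $\nabla h_L$ exists almost everywhere and lies in $L$. By Gaussian integration by parts, the Steiner point satisfies
\[
s(L):=\E\nabla h_L(g)=\E[g\,h_L(g)]\in L.
\]
We begin with a form of the concentration argument of \citet{bklls}.

\begin{lemma}\label{lem:budget}
Let $\Delta_1,\dots,\Delta_N\ge0$ be functions on $\R^d$ with $\sum_i\Delta_i\le b$ pointwise. Then
\[
\sum_{i=1}^N\big|\E[g\,\Delta_i(g)]\big|\le\big(\E\,b(g)^2\big)^{1/2}\min\big\{\sqrt d,\ 2\sqrt{\log(2N)}\big\}.
\]
\end{lemma}
\begin{proof}
For suitable unit vectors $v_i$, the left side equals $\E\sum_i\langle v_i,g\rangle\Delta_i(g)$. This is at most $\E[b(g)\max_i|\langle v_i,g\rangle|]$. The second moment of the maximum is at most $\E|g|^2=d$. By Jensen's inequality it is also at most
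\[
4\log\sum_i\E e^{\langle v_i,g\rangle^2/4}=4\log(\sqrt2N).
\]
Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:width}}

The case $K=\{0\}$ is trivial. Otherwise rescale so that $\max_{y\in K}|y|=1$. As $0\in K$, we have $w\ge(2\pi)^{-1/2}$, and it suffices to bound the movement by $C(w+1)\sqrt{\log(2d)}$. Set
\[
r=(2d)^{-12},\qquad J=1+32d^2\log(2/r),\qquad \eta=\frac1{Jd^{3/2}},\qquad L_t=K_t+rB_2\subseteq2B_2.
\]
We first construct an \emph{anchor} that stays in $L_t$ and changes only polynomially many times. The last step restores feasibility for $K_t$.

\paragraph{Dividing time into epochs.}
We use the shallow-cut ellipsoid method \citep{gls}. Maintain a center $a$ and a matrix $A\succ0$ with $L_t\subseteq a+2dAB_2$, starting from $a=0$ and $A=I/d$. When a request arrives, repeat the following update for as long as $a+AB_2\not\subseteq L_t$.

Use affine coordinates in which the outer ellipsoid is $B_2$, and let $\lambda=1/(2d)$. Some point of norm at most $\lambda$ lies outside $L_t$. After a rotation, separation gives $L_t\subseteq B_2\cap\{\xi:\xi_1\ge-\lambda\}$. Every $\xi\in L_t$ therefore satisfies
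\[
|\xi|^2+\lambda(\xi_1+\lambda)(\xi_1-1)\le1.
\]
This inequality defines the new outer ellipsoid. Completing the square, the squared ratio of the new volume to the old is at most
\[
\frac{(1+5\lambda^2/4)^d}{1+\lambda}\le\exp\Big(\frac5{16d}-\frac1{2d}+\frac1{8d^2}\Big)\le e^{-1/(16d)}.
\]
The outer ellipsoid starts as $2B_2$ and always contains a ball of radius $r$. There are thus at most $32d^2\log(2/r)$ updates in total.

An \emph{epoch} is a maximal run of requests whose update loops end with the same pair $(a,A)$. There are at most $J$ epochs, and throughout each one
\begin{equation}\label{eq:sandwich}
a+AB_2\subseteq L_t\subseteq a+2dAB_2.
\end{equation}

\paragraph{The anchor.}
Fix an epoch. Let $g'$ be an independent copy of $g$ and put $\theta=g+\eta A^{-1}g'$. For a set $L=L_t$ of this epoch, define
\[
\tilde h_L(g)=\E[h_L(\theta)\mid g],\qquad \tilde s(L)=\E\nabla h_L(\theta),\qquad z(L)=(1-\eta)\tilde s(L)+\eta a.
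\]
Both $\tilde s(L)$ and $z(L)$ lie in $L$. The anchor is \emph{reset} to $z(L_t)$ at the first request of the epoch, and whenever its current value is outside $L_t$. Otherwise it does not move.

Integrating by parts in $g$ and in $g'$ gives two formulas for the same point:
\begin{equation}\label{eq:stein}
\tilde s(L)=\E[g\,\tilde h_L(g)],\qquad \eta A^{-1}\tilde s(L)=\E[g'\,h_L(\theta)].
\end{equation}
By \eqref{eq:sandwich}, $|\langle A^{-1}g',y-a\rangle|\le2d|g'|$ for $y\in L$. Consequently
\begin{equation}\label{eq:perturb}
\big|h_L(\theta)-h_L(g)-\eta\langle A^{-1}g',a\rangle\big|\le2d\eta|g'|.
\end{equation}
Average over $g'$, and use the first formula in \eqref{eq:stein} together with $|z(L)-\tilde s(L)|\le4\eta$. We obtain
\begin{equation}\label{eq:close}
|\tilde h_L-h_L|\le2/J\ \text{ pointwise},\qquad |z(L)-s(L)|\le6/J.
\end{equation}

\paragraph{Counting the resets.}
Let $L\supseteq L'$ be the sets at two consecutive resets in one epoch, so that $z(L)\notin L'$. Write
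\[
z(L)=(1-\eta)\tilde s(L')+\eta\Big[a+\frac{1-\eta}{\eta}\big(\tilde s(L)-\tilde s(L')\big)\Big].
\]
If $|A^{-1}(\tilde s(L)-\tilde s(L'))|\le\eta$, the bracket lies in $a+AB_2\subseteq L'$, and so $z(L)\in L'$. This is a contradiction. The second formula in \eqref{eq:stein} and $h_L\ge h_{L'}$ therefore give
\[
\eta^2<\E\big[|g'|\,\big(h_L(\theta)-h_{L'}(\theta)\big)\big].
\]
Summed over the epoch, the right side telescopes. By \eqref{eq:perturb} and $L_t\subseteq2B_2$, the sum is at most
\[
\E\big[|g'|\,(4|g|+4d\eta|g'|)\big]\le8d.
\]
The number $N$ of resets over all epochs thus satisfies
\begin{equation}\label{eq:N}
N\le J(1+8d/\eta^2)\le9J^3d^4\le Cd^{10}\log^3(2d).
\end{equation}

\paragraph{Movement of the anchor.}
Let $L^1\supseteq\dots\supseteq L^N$ be the sets at the resets, and let $z^1,\dots,z^N$ be the anchors.

If resets $i$ and $i+1$ lie in the same epoch, put $\Delta_i=\tilde h_{L^i}-\tilde h_{L^{i+1}}\ge0$. Then $|z^i-z^{i+1}|\le|\E[g\Delta_i(g)]|$ by \eqref{eq:stein}.

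If they lie in different epochs, put $\Delta_i=h_{L^i}-h_{L^{i+1}}\ge0$. Then $|z^i-z^{i+1}|\le|\E[g\Delta_i(g)]|+12/J$ by \eqref{eq:close}. This case occurs fewer than $J$ times.

Within an epoch the $\Delta_i$ telescope, and replacing $\tilde h$ by $h$ at the two ends changes their sum by at most $4/J$. Summing over epochs, and noting that the padding cancels in differences of support functions,
\[
\sum_i\Delta_i(g)\le h_{L^1}(g)-h_{L^N}(g)+4\le h_K(g)+h_K(-g)+4.
\]
The function $h_K$ is $1$-Lipschitz, so $h_K(g)$ has variance at most $1$ by the Gaussian Poincar\'e inequality. The right side thus has $L^2$ norm at most $2w+6$. Lemma~\ref{lem:budget} and \eqref{eq:N} yield
\[
|z^1|+\sum_i|z^i-z^{i+1}|\le14+(4w+12)\sqrt{\log(2N)}\le C(w+1)\sqrt{\log(2d)}.
\]

\paragraph{Restoring feasibility.}
The current anchor $z$ lies in $K_t+rB_2$, so $K_t\cap(z+rB_2)$ is nonempty. The algorithm plays
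\[
x_t=s\big(K_t\cap(z+rB_2)\big)\in K_t.
\]
Between resets these sets are nested and lie in a ball of radius $r$. Lemma~\ref{lem:budget} with $b(g)=2r|g|$ bounds the movement in such a stretch by $2rd$. At a reset, the player moves at most $2r$ more than the anchor does. The total extra movement is at most $N(2d+2)r$, which is bounded by an absolute constant by \eqref{eq:N}. \qed

\subsection{Proof of the Upper Bound}

Use normalized coordinates. The numbers $\delta_t=\min_{y\in K_t}\|y\|$ are nondecreasing, with $\delta_T=\OPT$. Stay at $0$ while $\delta_t=0$. Afterwards, let $\rho_t$ be the least number of the form $2^j$, $j\in\mathbb Z$, with $\rho_t\ge\delta_t$. Whenever $\rho_t$ takes a new value $\rho$, return to $0$ and restart the algorithm of Proposition~\ref{prop:width}, with $K=\rho B$ and requests $K_t\cap\rho B$.

We have $\E h_{\rho B}(g)=\rho\,\omega(X)$ and $\|\cdot\|\le|\cdot|$. A phase and the subsequent return to $0$ therefore cost at most $C\rho\,\omega(X)\sqrt{\log(2d)}+\rho$. The distinct values of $\rho$ sum to at most $2\rho_T\le4\,\OPT$. Since $\omega(X)\ge\sqrt{2/\pi}$, the bound follows. \qed

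\section{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

The lower bound follows from \eqref{eq:G}, \eqref{eq:pisier} and Theorem~\ref{thm:main}. For the upper bound, use normalized coordinates and set
\[
\Lambda=2\omega(X),\qquad U=\{\theta:\|\theta\|_*<\Lambda\},\qquad \chi(\theta)=(1-\|\theta\|_*/\Lambda)_+,\qquad Z=\E\chi(g)\ge\tfrac12.
\]

\paragraph{The algorithm.}
For $\theta\in U$, let $\psi_0=0$ and
\[
\psi_t(\theta)=\max\Big\{\langle\theta,y_t\rangle-\Lambda\sum_{s\le t}\|y_s-y_{s-1}\|\ :\ y_0=0,\ y_s\in K_s\Big\}.
\]
A path of length $\ell$ has objective at most $-\Lambda\chi(\theta)\ell$, so the maximum is attained. Each $\psi_t$ is convex. Dropping the last step of a path cannot decrease the objective, and an optimal offline path has objective at least $-2\Lambda\,\OPT$. Hence
\begin{equation}\label{eq:psi}
0=\psi_0\ge\psi_1\ge\dots\ge\psi_T\ge-2\Lambda\,\OPT\quad\text{on }U.
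\end{equation}
Where $\psi_t$ is differentiable, its gradient is the endpoint of a maximizing path. It therefore lies in $K_t$ and satisfies $\chi\|\nabla\psi_t\|\le2\,\OPT$. The algorithm plays
\[
x_t=Z^{-1}\E\big[\chi(g)\nabla\psi_t(g)\mathbf 1_U(g)\big]\in K_t.
\]

\paragraph{Its movement.}
The function $\chi\psi_t$ has bounded gradient on the convex set $U$ and tends to $0$ at the boundary. Its extension by zero is thus Lipschitz, and Gaussian integration by parts gives
\[
x_t=Z^{-1}\E\big[(\chi(g)g-\nabla\chi(g))\,\psi_t(g)\mathbf 1_U(g)\big].
\]
Choose $p_t\in B_*$ with $\langle p_t,x_t-x_{t-1}\rangle=\|x_t-x_{t-1}\|$. Then $|p_t|\le1$ and $|\langle p_t,\nabla\chi\rangle|\le1/\Lambda$. By \eqref{eq:psi},
\begin{align*}
\sum_{t=1}^T\|x_t-x_{t-1}\|
&\le2\,\E\Big[\Big(\max_{t\le T}|\langle p_t,g\rangle|+\frac1\Lambda\Big)\sum_{t=1}^T(\psi_{t-1}-\psi_t)(g)\mathbf 1_U(g)\Big]\\
&\le4\Lambda\Big(\sqrt{2\log(2T)}+\frac1\Lambda\Big)\OPT.
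\end{align*}
Substituting $\Lambda=2\omega(X)$ completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:conjecture} and~\ref{prop:john}}\label{app:consequences}

\begin{proof}[Proof of Proposition~\ref{prop:conjecture}]
(i) The matrix $Q=I$ is feasible in \eqref{eq:omega}, and $\|(a,b)\|_*\le\|a\|_1+|b|$. Hence $\omega(X)\le k+\sqrt d\le2\sqrt d$, and Theorem~\ref{thm:main} gives the bound on $R(X)$.

Let $\phi:B\to[0,D]$ be $1$-strongly convex. For independent uniform signs $\varepsilon_i$, the sums $S_j=\sum_{i\le j}\varepsilon_ie_i$ lie in $B$ for $j\le k$. Strong convexity at the midpoint of $S_{j-1}\pm e_j$ gives $\E\phi(S_j)\ge\E\phi(S_{j-1})+\frac12$. Therefore $D\ge k/2\ge\sqrt d/4$.

(ii) We use Gaussian smoothing, as in \citet{abernethy}. In normalized coordinates let $\Phi(\theta)=\E\|\theta+g\|_*$. By \eqref{eq:hessian} and \eqref{eq:normalized},
\[
p^\T\nabla^2\Phi(\theta)p\le\|p\|_*\,\E|\langle p,g\rangle|\le\|p\|_*^2.
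\]
Thus $\Phi$ is $1$-smooth for $\|\cdot\|_*$, and its conjugate $\Phi^*$ is $1$-strongly convex for $\|\cdot\|$ \citep[Section~3.5]{zalinescu}.

Since $\|\theta\|_*\le\Phi(\theta)\le\|\theta\|_*+\omega(X)$, we have $-\omega(X)\le\Phi^*\le0$ on $B$. It follows that $D(X)\le\omega(X)$. Using $\omega(X)\ge\sqrt{2d/\pi}$,
\[
\sqrt{dD(X)}\le\sqrt{d\,\omega(X)}\le(\pi d/2)^{1/4}\,\omega(X).
\]
Now apply the lower bound of Theorem~\ref{thm:main} and \eqref{eq:pisier}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:john}]
Choose coordinates in which $B_2$ is the ellipsoid of largest volume in $B$. John's theorem \citep{ball} gives $I=\sum_ic_ip_ip_i^\T$ with $p_i\in B_*$, $c_i\ge0$ and $\sum_ic_i=d$.

Take $\Sigma_0=I$ in \eqref{eq:riccati}. Then $\Sigma_{t-1}$ is an orthogonal projection of rank $d-t+1$, so $\sigma_t^2\ge\tr(\Sigma_{t-1})/d=(d-t+1)/d$. Hence $\sum_t\sigma_t\ge2d/3$. As $\frac23\sqrt{2/\pi}>\frac12$,
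\begin{equation}\label{eq:john}
R(X)\ge G(X)\ge\frac{d}{2\,\E\|g\|}.
\end{equation}
The first claim follows from $\E\|g\|\le\E|g|\le\sqrt d$.

For a symmetric norm, rescale so that $\max_{|x|=1}\|x\|=1$. The ellipsoid of largest volume in $B$ is unique, hence invariant under signed permutations, and so it equals $B_2$. The matrix $M=\E[y(g)g^\T]$ commutes with signed permutations and has trace $w$, so $M=(w/d)I$.

Inequality \eqref{eq:pisier} holds in any coordinates and now reads $\E\|g\|\le dP(X)/w$. Substituting into \eqref{eq:john} gives the lower bound. The upper bound follows from Theorem~\ref{thm:main}, since $Q=I$ is feasible and hence $\omega(X)\le w$.
\end{proof}

\end{document}
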